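# On a Prékopa–Leindler Inequality for the Zeros of Polynomials and the Halfspace Depth of Dirichlet-type Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Prékopa–Leindler inequality of every degree: if $\sum_k f_k(y+kv)z^k$ has only real zeros for all $y$ and $v$, then so has $\sum_k(\int f_k)z^k$. The same holds for Hurwitz stability and for all intermediate sectors. Log-concavity is therefore the first level of an infinite hierarchy of shape constraints preserved by marginalization. Each level yields a stochastic ordering result and sharp bounds on the halfspace depth of an arbitrary point, with Dirichlet distributions as extremal cases.

*Keywords:* Dirichlet distribution, Halfspace depth, Jensen polynomials, Prékopa–Leindler inequality, Stochastic ordering

## 1. Introduction

The halfspace depth (Tukey, 1975) of $\theta\in\mathbb R^n$ with respect to the distribution $P$ of a random vector $X$ is $HD(\theta,P)=\inf_{u\neq0}P[u\cdot(X-\theta)\ge0]$. Bounding it from below requires control of all projections of $X$. Log-concavity provides such control because it passes to marginals, a consequence of the Prékopa–Leindler inequality (Leindler, 1972; Prékopa, 1973). In this way, the mean of a log-concave distribution has depth at least $1/e$. For the uniform distribution on a convex body, the bound is $(n/(n+1))^n$ (Grünbaum, 1960); see Fradelizi et al. (2025) for recent developments.

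Paindaveine and Van Bever (2017) considered the Dirichlet distribution whose $n+1$ parameters equal $\alpha$. For $\alpha\le1$, they identified its maximal depth as $P[X_1\ge1/(n+1)]$. They asked about further distributions, about the depth of an arbitrary point, and about the stochastic ordering result this would need. At $\alpha=1$, their constant is Grünbaum's, so that this Dirichlet distribution is extremal in the theory of log-concavity. One may then ask whether there is a theory in which the Dirichlet distributions with $\alpha=2,3,\ldots$ are extremal.

We construct such a theory. The midpoint Prékopa–Leindler inequality says that if $f_0(y)+f_1(y+v)z+f_2(y+2v)z^2$ has real zeros for all $y,v$, then so has $\int f_0+z\int f_1+z^2\int f_2$. Our main result, Theorem 1, is that this holds in every degree, and also for zeros confined to a convex sector around the negative axis. Degree $\alpha+1$ corresponds to the Dirichlet parameter $\alpha$.

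Apart from degree two, the only case of Theorem 1 we know of in the literature is the four-function inequality of Cordero-Erausquin and Maurey (2017, Proposition 1.2), which can be read as the case of Hurwitz stable cubics. The strategy of applying a maximum principle along the heat flow comes from Borell (2003); see also Barthe and Huet (2009). The new ingredient is a quantity that detects misplaced zeros and obeys such a principle.

Section 2 introduces the polynomials and distributions involved. Section 3 proves the inequality and derives its consequences for marginals, stochastic ordering and depth. Section 4 evaluates the depth bounds for Dirichlet distributions and lists some open questions.

## 2. Preliminaries

For $\omega\in[0,\pi/2]$, let $\mathcal R_\omega$ consist of the zero polynomial and of the polynomials with nonnegative coefficients whose zeros lie in $\{-\rho e^{i\tau}:\rho\ge0,\ |\tau|\le\omega\}$. Thus $\mathcal R_0$ corresponds to real zeros and $\mathcal R_{\pi/2}$ to weak Hurwitz stability. In bounded degree, $\mathcal R_\omega$ is closed, by Hurwitz's theorem. A nonzero polynomial $q$ with nonnegative coefficients is in $\mathcal R_\omega$ if and only if it does not vanish on
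$$\Sigma=\{re^{i\phi}:r>0,\ 0<\phi<\pi-\omega\}.$$
In that case, $\arg q$ denotes the continuous argument of $q$ on $\Sigma\cup(0,\infty)$ that vanishes on $(0,\infty)$. In bounded degree, it is jointly continuous in $(q,z)$.

**Lemma 1.** *Let $q\in\mathcal R_\omega$ be nonzero, with degree at most $d$.*

*(i) Unless $q$ is a monomial, $zq'/q$ maps $\Sigma$ into the open upper half-plane. In all cases, $zq'$ and $dq-zq'$ belong to $\mathcal R_\omega$.*

*(ii) If $q$ only involves powers $z^k$ with $k_0\le k\le k_1$, then $k_0\phi\le\arg q(re^{i\phi})\le k_1\phi$ on $\Sigma$.*

**Proof of Lemma 1.** The function $zq'/q$ is additive over factors. It equals one for the factor $z$, and has positive imaginary part for $z+\rho$ with $\rho>0$. For $q=z^2+2\rho z\cos\tau+\rho^2$, with $\rho>0$ and $|\tau|\le\omega$,
$$\operatorname{Im}(\bar q\,zq')=2\rho r\sin\phi\,\{(r^2+\rho^2)\cos\tau+2\rho r\cos\phi\}\ge4\rho^2r^2\sin\phi\,(\cos\tau+\cos\phi)>0 .$$
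This proves (i). It also shows that $\arg q(re^{i\phi})$ is nondecreasing in $r$, and (ii) follows by letting $r\to0$ and $r\to\infty$. $\square$

We will also need a classical interlacing property. Let $q\in\mathcal R_0$ have degree $d$ and not be a monomial. Denote by $-\rho_i$, $-a_i$ and $-b_i$ the zeros of $q$, $q'$ and $dq-zq'$, ordered by increasing modulus. Then
$$\rho_i\le b_i\le a_i\le\rho_{i+1},\qquad i=1,\ldots,d-1. \tag{1}$$
Indeed, if the $\rho_i$ are positive and distinct, the value $\sum_jr/(r-\rho_j)$ of $zq'/q$ at $z=-r$ decreases from $+\infty$ to $-\infty$ on $(\rho_i,\rho_{i+1})$. The general case follows by continuity.

The *Jensen polynomials* of $f:\mathbb R^n\to[0,\infty)$ are
$$J_d(x,v)=\sum_{k=0}^d\binom dk f(x+kv)z^k,\qquad x,v\in\mathbb R^n .$$
With primes denoting derivatives in $z$, they satisfy
$$J_d'(x,v)=dJ_{d-1}(x+v,v),\qquad dJ_d(x,v)-zJ_d'(x,v)=dJ_{d-1}(x,v). \tag{2}$$

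For $d\ge2$, we say that $f$ is *log-concave of order $d$*, and write $f\in\mathcal L_d$, if $f$ is log-concave and $J_d(x,v)\in\mathcal R_0$ for all $x,v$. Then $\mathcal L_2$ contains all log-concave functions, and $\mathcal L_{d+1}\subset\mathcal L_d$ by (2). For $d=3$, the condition is the higher-order Turán inequality, whose infinitesimal form is the self-concordance of $-\log f$ (Nesterov and Nemirovskii, 1994).

The class $\mathcal L_d$ is closed under affine substitutions and pointwise limits. It is also closed under products, by the Schur–Szegő theorem: if $\sum\binom dka_kz^k$ and $\sum\binom dkb_kz^k$ are in $\mathcal R_0$, then so is $\sum\binom dka_kb_kz^k$ (see Rahman and Schmeisser, 2002).

The basic example is $x_+^\beta=x^\beta\,\mathbb I[x>0]$. The threshold below is the one found by Karlin (1964) for the total positivity of this function.

**Lemma 2.** *If $\beta\ge d-2$, then $x_+^\beta$ belongs to $\mathcal L_d$.*

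**Proof of Lemma 2.** By taking limits, we may assume that $\beta>d-2$.

We start with a zero count. If $t_1<\dots<t_l$, all $c_i$ are nonzero and $\gamma>l-2$, then $\sum_ic_i(x-t_i)_+^\gamma$ has at most $l-1$ zeros in $(t_1,\infty)$. This is clear for $l=1$. For $l\ge2$, these zeros exceed $t_2$. Dividing by $(x-t_1)^\gamma$ and differentiating on $(t_2,\infty)$ gives, up to a positive factor, a sum of the same type with $l-1$ terms and exponent $\gamma-1$. The count follows by induction and Rolle's theorem.

By scaling and by reversing the progression, it is enough to consider $Q_d(x)=J_d(x,1)$. We show by induction on $d$ that $Q_d(x)$ is either zero or has real zeros, the nonzero ones being simple. This is trivial for $d=1$. For $d\ge2$ and $x>1-d$, write
$$Q_{d-1}(x)=(x+d-1)^\beta\prod_{i=1}^{d-1}(z+r_i(x)),\qquad 0\le r_1(x)\le\dots\le r_{d-1}(x).$$
The $r_i$ are continuous, vanish for $x\le2-d$, and tend to one as $x\to\infty$. They are also smaller than one. Indeed, for $s\ge0$, the value of $Q_{d-1}(x)$ at $z=-e^s$ is a nonzero multiple of the $(d-1)$th forward difference of $e^{sx}x_+^\beta$. This difference is positive, because the $(d-1)$th derivative of that function is locally integrable, zero on $(-\infty,0)$ and positive on $(0,\infty)$.

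Each $r\in(0,1)$ is thus attained by every $r_i$, at distinct points for distinct $i$. By the zero count with $l=d$, each $r_i$ attains it only once. Hence $r_i(x)<r_i(x+1)$ whenever $r_i(x)>0$.

If $x\le2-d$, then $Q_d(x)$ only involves $z^{d-1}$ and $z^d$, and the claim is clear. Otherwise, let $j$ be the order of $Q_d(x)$ at zero, so that $r_i(x)>0$ exactly when $i>j$. Let $-e_i$ be the zeros of $Q_{d-2}(x+1)$. By (1), (2) and the simplicity of the nonzero zeros,
$$r_{i-1}(x+1)\le e_{i-1}<r_i(x)<r_i(x+1),\qquad j<i\le d-1,$$
where the first two inequalities are omitted for $i=1$. Therefore $Q_d(x)=Q_{d-1}(x)+zQ_{d-1}(x+1)$ has sign $(-1)^i$ at $z=-r_i(x)$. Its sign is $(-1)^j$ just left of zero and $(-1)^d$ near $-\infty$. It thus has $d-j$ distinct negative zeros, as required. $\square$

Consequently, for exponents at least $d-2$, the class $\mathcal L_d$ contains all products $\prod_i(\ell_i)_+^{\beta_i}$ with $\ell_i$ affine. It contains $(\det S)^\beta\,\mathbb I[S\succ0]$ on symmetric matrices, which is such a product along each line. By taking limits, it contains the exponential and Gaussian functions.

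For an integer $\alpha\ge1$, let $\mathcal P_{\alpha,\infty}$ be the collection of distributions on $\mathbb R^n$ with a density $f\in\mathcal L_{\alpha+1}$. For a real $N>\alpha+1$, let $\mathcal P_{\alpha,N}$ be the collection of those with a density $f$ such that
$$\tilde f(x,t)=t^{N-n-1}f(x/t)\,\mathbb I[t>0]$$
belongs to $\mathcal L_{\alpha+1}$. These collections are affine invariant. For instance, a density proportional to $\prod_i(\ell_i)_+^{\beta_i}$, with bounded support, $n\ge2$ and all $\beta_i\ge\alpha-1$, defines an element of $\mathcal P_{\alpha,N}$ with $N=n+1+\sum_i\beta_i$.

## 3. Main results

The following theorem makes no concavity or continuity assumption on the individual functions.

**Theorem 1.** *Let $\omega\in[0,\pi/2]$, and let $f_0,\ldots,f_d:\mathbb R^n\to[0,\infty)$ be bounded integrable Borel functions. If*
$$\sum_{k=0}^df_k(y+kv)\,z^k\in\mathcal R_\omega\quad\text{for all }y,v\in\mathbb R^n,$$
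*then*
$$\sum_{k=0}^d\Big(\int_{\mathbb R^n}f_k\Big)z^k\in\mathcal R_\omega .$$

For $(d,\omega)=(2,0)$, this says that the inequality $c_1^2\ge4c_0c_2$ passes from $c_k=f_k(y+kv)$ to $c_k=\int f_k$. For $(3,\pi/2)$, the inequality is $c_1c_2\ge c_0c_3$. For $(4,\pi/2)$ and positive functions, it is $c_1c_2c_3\ge c_0c_3^2+c_1^2c_4$.

To prove the theorem, we need to measure how far a polynomial is from $\mathcal R_\omega$. With $p=\sum_{k=0}^dc_kz^k$, where $c_k\ge0$, associate
$$A=zp',\qquad B=dp-zp',\qquad C=zB'=dA-zA'=\sum_kk(d-k)c_kz^k .$$
Let $\mathcal A$ be the set of those $p$ for which $A,B\in\mathcal R_\omega$ and $C\ne0$. For $p\in\mathcal A$, Lemma 1(i), applied to $B$ and to $A$, shows that $C\in\mathcal R_\omega$ and that
$$0\le\arg C-\arg B<\pi,\qquad0\le\arg A-\arg C<\pi\qquad\text{on }\Sigma. \tag{3}$$

Given $\phi\in(0,\pi-\omega)$ and a real $m\in(0,d)$, write $z=e^{s+i\phi}$ and $z^{-m}=e^{-m(s+i\phi)}$, and put
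$$G_p(s)=-\operatorname{Re}\big(z^{-m}p(z)\big)=-\sum_{k=0}^dc_k\cos((k-m)\phi)\,e^{(k-m)s}.$$
We call the pair $(p,s)$ *critical* if $p\in\mathcal A$, $G_p'(s)=0$, and
$$\arg B(z)<m\phi-\frac\pi2,\qquad\arg A(z)>m\phi+\frac\pi2 . \tag{4}$$

**Lemma 3.** *(i) If $p\in\mathcal A\setminus\mathcal R_\omega$, then $(p,s)$ is critical for some $\phi$, $m$ and $s$.*

*(ii) If $(p,s)$ is critical, then $G_p''(s)>m(d-m)G_p(s)>0$.*

*(iii) Fix $\phi$ and $m$. Let $(p_j,s_j)$ be critical, with $p_j\to p$ and $\inf_jG_{p_j}(s_j)>0$. Then $(s_j)$ is bounded and $p\notin\mathcal R_\omega$. If moreover $p\in\mathcal A$, then $(p,s)$ is critical for every limit point $s$ of $(s_j)$.*

**Proof of Lemma 3.** Write $G=G_p$, and let
$$a=-\operatorname{Re}(z^{-m}A)=mG+G',\qquad b=-\operatorname{Re}(z^{-m}B)=(d-m)G-G'.$$
Under (3) and (4), the arguments of $z^{-m}A$, $z^{-m}B$ and $z^{-m}C$ lie in $(\pi/2,3\pi/2)$, $(-3\pi/2,-\pi/2)$ and $(-\pi/2,\pi/2)$, respectively. Thus $a>0$, $b>0$, and
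$$0<\operatorname{Re}(z^{-m}C)=a'-(d-m)a=-b'-mb=G''+(2m-d)G'-m(d-m)G. \tag{5}$$
Since $dG=a+b$, this proves (ii).

For (i), note that $p$ has a zero in $\Sigma$. There $A=-B$, so that $\arg A-\arg B=\pi$ by (3). The function $A/B$ is positive on $(0,\infty)$, hence is not constant. By the open mapping theorem, $\arg A-\arg B>\pi$ at some point $e^{s_0+i\phi}$ of $\Sigma$. Choose $m$ so that (4) holds at this point. Lemma 1(ii) gives $\arg B\ge0$ and $\arg A\le d\phi$, so that $0<m<d$.

Let $I$ be the largest interval containing $s_0$ on which $a$ and $b$ are positive. By continuity, (4), and hence (5), holds throughout $I$. On $I$, therefore, $a$ increases, $b$ decreases, and $(\log(a/b))'>d$. Whether the endpoints of $I$ are finite or not, $a/b$ maps $I$ onto $(0,\infty)$. Consequently, $dG'=(d-m)a-mb$ vanishes somewhere in $I$.

For (iii), observe that $a=mG$ and $b=(d-m)G$ at a critical pair. The polynomials
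$$\zeta\mapsto e^{-ms_j}A_j(e^{s_j}\zeta)\qquad\text{and}\qquad\zeta\mapsto e^{-ms_j}B_j(e^{s_j}\zeta)$$
thus stay away from zero at $\zeta=e^{i\phi}$, and so do their largest coefficients.

Suppose that $s_j\to+\infty$ along a subsequence. The coefficients of order $k<m$ of the second polynomial then tend to zero. Dividing it by its largest coefficient and extracting again, we obtain a nonzero limit in $\mathcal R_\omega$ that only involves powers $k\ge m$. By Lemma 1(ii), its argument at $e^{i\phi}$ is at least $m\phi$, which contradicts (4). If $s_j\to-\infty$, the first polynomial similarly yields a limit of degree at most $m$, with argument at most $m\phi$. This again contradicts (4).

Hence $(s_j)$ is bounded. At a limit point $s$, we have $G_p'(s)=0$ and $a,b>0$. In particular, $A$ and $B$ are nonzero elements of $\mathcal R_\omega$. The inequalities (4) pass to the limit and remain strict, since $a,b\neq0$. Thus $\arg A-\arg B>\pi$ at $e^{s+i\phi}$. If $p$ were in $\mathcal R_\omega$, then $A/B=w/(d-w)$, with $w=zp'/p$, would either be a positive constant or map $\Sigma$ into the upper half-plane. Both cases give $\arg A-\arg B<\pi$, so $p\notin\mathcal R_\omega$. $\square$

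**Proof of Theorem 1.** Let $H_t$ denote convolution with $(4\pi t)^{-n/2}e^{-|x|^2/(4t)}$, and put $u_k(t,\cdot)=H_tf_k$. We prove by induction on $d$ that
$$\sum_{k=0}^du_k(t,y+kv)z^k\in\mathcal R_\omega\qquad\text{for all }t>0\text{ and }y,v\in\mathbb R^n. \tag{6}$$
The theorem follows, because $(4\pi t)^{n/2}u_k(t,0)\to\int f_k$ as $t\to\infty$. For $d\le1$, (6) is trivial.

*Step 1: reduction to critical pairs.* Suppose first that $f_1,\ldots,f_{d-1}$ vanish almost everywhere. If $f_0$ or $f_d$ does too, then (6) is trivial. If not, the hypothesis, applied to almost any pair $(y,y+dv)$ in $\{f_0>0\}\times\{f_d>0\}$, shows that $1+z^d\in\mathcal R_\omega$, and (6) follows by scaling.

We may thus assume that $u_k>0$ for some $0<k<d$. By Lemma 1(i), the families $(kf_k)_{1\le k\le d}$ and $((d-k)f_k)_{0\le k\le d-1}$ satisfy the hypothesis in degree $d-1$. By induction, all polynomials in (6) belong to $\mathcal A$.

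Assume that (6) fails at time $T$, and fix $\phi$ and $m$ as provided by Lemma 3(i). Reparametrize the progressions as $x_k=y+(k-m)v$, and let
$$p_{t,y,v}=\sum_ku_k(t,x_k)z^k,\qquad G(t,y,v,s)=G_{p_{t,y,v}}(s).$$
The definition of $G$ gives the two identities on which the proof rests:
$$\partial_tG=\Delta_yG,\qquad\nabla_vG=\nabla_y\partial_sG. \tag{7}$$
Let $\mathcal C$ be the set of $(t,y,v,s)$, with $0<t\le T$, for which $(p_{t,y,v},s)$ is critical. It is nonempty, and $G>0$ on $\mathcal C$.

*Step 2: a penalty for the discontinuities.* Choose continuous compactly supported functions $f_{ki}$, $i\ge1$, with $\int|f_k-f_{ki}|\le4^{-i}$. By the Vitali–Carathéodory theorem, there is an integrable lower semicontinuous $g:\mathbb R^n\to(0,\infty]$ with $g\ge\sum_{k,i}2^i|f_k-f_{ki}|$ everywhere.

Let $t_j\in(0,T]$ and $\xi_j\in\mathbb R^n$ satisfy $H_{t_j}g(\xi_j)\le M$. Then
$$u_k(t_j,\xi_j)\to0\ \text{ if }|\xi_j|\to\infty,\qquad u_k(t_j,\xi_j)\to f_k(\xi)\ \text{ if }(t_j,\xi_j)\to(0,\xi). \tag{8}$$
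Indeed, both statements hold for $f_{ki}$, and $|u_k(t_j,\xi_j)-H_{t_j}f_{ki}(\xi_j)|\le2^{-i}M$. In the second case, Fatou's lemma and lower semicontinuity give $g(\xi)\le M$, so that also $|f_k(\xi)-f_{ki}(\xi)|\le2^{-i}M$.

Put $\kappa=d^2/(m(d-m))$ and $w=(H_tg)^{1/(1+\kappa)}$, so that $\partial_tw-\Delta w=\kappa|\nabla w|^2/w$. Let $W(t,y,v)=\varepsilon\sum_kw(t,x_k)$. Since $|k-m|\le d$, the Cauchy–Schwarz inequality yields
$$\partial_tW-\Delta_yW=\varepsilon\kappa\sum_k\frac{|\nabla w(t,x_k)|^2}{w(t,x_k)}\ge\frac{|\nabla_vW|^2}{m(d-m)W}. \tag{9}$$
Fix $\varepsilon>0$ so small that $e^{-t}(G-W)$ has a positive supremum over $\mathcal C$.

*Step 3: the supremum is attained.* Take a maximizing sequence. The $u_k$ are bounded, so we may assume that $t$ converges and that $p_{t,y,v}$ converges to some $p$. By Lemma 3(iii), $p\notin\mathcal R_\omega$, and we may assume that $s$ converges. Then $G$ is bounded, hence so is $W<G$, and (8) applies to each $x_k$.

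After a further extraction, each $x_k$ either converges or tends to infinity. If at most one converges, then (8) shows that $p$ is zero or a monomial, which is impossible. Hence two of them converge, and so does $(y,v)$. If $t\to0$, then (8) and the hypothesis of the theorem give $p\in\mathcal R_\omega$, which is again impossible. The limit therefore has $t>0$, and it belongs to $\mathcal C$ by Lemma 3(iii).

*Step 4: the contradiction.* At the maximizer, $\partial_s^2G>0$ by Lemma 3(ii). The equation $\partial_sG=0$ thus defines a smooth function $s(t,y,v)$ nearby. The corresponding pairs are critical, because (4) is an open condition. Put $E(t,y,v)=G(t,y,v,s(t,y,v))$. The first derivatives of $E$ are those of $G$, while
$$\Delta_yE=\Delta_yG-\frac{|\nabla_y\partial_sG|^2}{\partial_s^2G}.$$
At the maximizer, $\nabla_vE=\nabla_vW$ and $E>W$. Using (7), Lemma 3(ii) and (9), we obtain
$$\partial_tE-\Delta_yE=\frac{|\nabla_vE|^2}{\partial_s^2G}\le\frac{|\nabla_vW|^2}{m(d-m)W}\le\partial_tW-\Delta_yW .$$
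However, maximality gives $\partial_t(E-W)\ge E-W>0$ and $\Delta_y(E-W)\le0$. This contradiction proves (6). $\square$

Theorem 1 extends Prékopa's theorem to all orders. It also extends the unimodality of log-concave densities, which is the case $j=1$ below. As in Kwaśnicki (2020), we count sign changes after Gaussian smoothing.

**Theorem 2.** *Let $d\ge2$.*

*(i) If a probability density $f(x,y)$ belongs to $\mathcal L_d$, then so does its marginal $\int f(x,y)\,dy$. Convolutions of densities in $\mathcal L_d$ also belong to $\mathcal L_d$.*

*(ii) If $g\in\mathcal L_d$ is a density on $\mathbb R$, then for all $t>0$ and $j\le d-1$, the $j$th derivative of $H_tg$ changes sign exactly $j$ times.*

**Proof of Theorem 2.** (i) A log-concave density is bounded and decays exponentially, and its marginals are log-concave. For fixed $x$ and $u$, apply Theorem 1 with $\omega=0$ to $f_k=\binom dkf(x+ku,\cdot)$. This proves the first claim. The second follows because $f(x-y)g(y)$ is in $\mathcal L_d$ when $f$ and $g$ are.

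(ii) By (i), $h=H_tg$ is a smooth positive element of $\mathcal L_d$. For $\delta>0$, let $-r_1(x),\ldots,-r_j(x)$ be the ordered zeros of its Jensen polynomial $J_j(x,\delta)$. Applying (1) and (2) to $J_{j+1}(x,\delta)$ gives $r_i(x)\le r_i(x+\delta)$. The $j$th forward difference of $h$ with step $\delta$ equals $h(x+j\delta)\prod_i(1-r_i(x))$, so it changes sign at most $j$ times along $\delta\mathbb Z$. Letting $\delta\to0$ gives the same bound for $h^{(j)}$. Conversely, all derivatives of $h$ vanish at $\pm\infty$, so each differentiation adds at least one sign change. $\square$

For example, the ordered eigenvalues of the Gaussian $\beta$-ensemble have a density proportional to $e^{-\beta|x|^2/4}\prod_{i<j}(x_j-x_i)_+^\beta$. Every eigenvalue and every gap therefore has a density that is log-concave of order $\lfloor\beta\rfloor+2$. See Baslingker et al. (2024) for order two.

We turn to stochastic ordering. From now on, $\alpha\ge1$ is an integer and $\alpha+1<N\le\infty$. Let $Z$ be Gamma$(\alpha,1)$ if $N=\infty$, and let $Z/N$ be Beta$(\alpha,N-\alpha)$ otherwise. The next result says that no projection is more skewed than $Z$ in the sense of van Zwet (1964).

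**Theorem 3.** *Let $X$ have a distribution in $\mathcal P_{\alpha,N}$, and let $Y$ be a nonconstant real affine function of $X$. Then $Y$ is distributed as $\psi(Z)$ for some strictly increasing concave function $\psi$ on $(0,N)$.*

**Proof of Theorem 3.** We first establish a crossing property. If $h\in\mathcal L_{\alpha+1}$ is defined on $\mathbb R$ and $K>0$, then $h(x)-K(x-a)_+^{\alpha-1}$ cannot take the signs $-,+,-,+$ at four increasing continuity points of $h$.

Suppose that it does, and note that these points exceed $a$. For small $\varepsilon$, the signs persist when $h$ is replaced by $H_\varepsilon(e^{-\varepsilon x^2}h)$. By Theorem 2(ii), we may thus assume that $h$ is smooth, that its derivatives decay rapidly, and that $h^{(\alpha)}$ changes sign $\alpha$ times.

The ratio $h(x)/(x-a)^{\alpha-1}$ tends to zero at infinity, so its derivative changes sign at least three times on $(a,\infty)$. The same then holds for $\chi=(x-a)h'-(\alpha-1)h$. Each differentiation adds a sign change, so $\chi^{(\alpha-1)}$ has at least $\alpha+2$ of them on $\mathbb R$. But $\chi^{(\alpha-1)}=(x-a)h^{(\alpha)}$ has at most $\alpha+1$. This proves the crossing property.

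By affine invariance, we may take $Y=X_1$, with marginal density $g$. If $N=\infty$, then $g\in\mathcal L_{\alpha+1}$ by Theorem 2(i). If $N<\infty$, the same result, applied to the density $\tilde f(x,t)e^{-t}/\Gamma(N)$, shows that $\tilde g(y,t)=t^{N-2}g(y/t)\,\mathbb I[t>0]$ is in $\mathcal L_{\alpha+1}$.

Let $F_Y$ and $F_Z$ be the distribution functions. We must show that $F_Z^{-1}\circ F_Y$ is convex on the interior of the support of $g$. If it is not, there is an increasing affine $L$ such that $F_Y-F_Z\circ L$ takes the signs $-,+,-$. Let $g_0$ be the density associated with $F_Z\circ L$. Since $F_Y-F_Z\circ L$ vanishes at $\pm\infty$, the function $g-g_0$ takes the signs $-,+,-,+$ at some continuity points $y_1<\dots<y_4$ of $g$.

If $N=\infty$, then $g_0(y)=K(y-a)_+^{\alpha-1}e^{-cy}$, and $h(y)=e^{cy}g(y)$ contradicts the crossing property.

If $N<\infty$, then $g_0(y)=K(y-a)_+^{\alpha-1}(b-y)_+^{N-\alpha-1}$ and $y_3<b$. We may assume that $y_4<b$, because $g$ is bounded away from zero on $[y_2,y_4]$ while $g_0$ tends to zero at $b$. Substituting $y=b-1/t$ gives
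$$t^{N-2}\{g(y)-g_0(y)\}=\tilde g(bt-1,t)-K\big((b-a)t-1\big)_+^{\alpha-1}.$$
Now $h(t)=\tilde g(bt-1,t)$ contradicts the crossing property. $\square$

To state the depth bounds, let $e_\infty(x)=e^x$. For finite $N$, let $e_N(x)=(1-x/N)^{-N}$ if $x<N$, and $e_N(x)=\infty$ otherwise. Define
$$\Lambda(\theta)=\sup_{u\in\mathbb R^n}\big\{-\log\mathrm E\,e_N\big(u\cdot(X-\theta)\big)\big\}.$$
This quantity is affine invariant, and it is the Cramér transform when $N=\infty$. Markov's inequality gives $HD\le e^{-\Lambda}$, so $\Lambda$ is finite in the interior of the support. Jensen's inequality shows that $\Lambda$ vanishes at the mean.

Suppose that $X$ is Dirichlet$(\alpha_1,\ldots,\alpha_{n+1})$ and $N=\sum_i\alpha_i$. The representation of $X$ by independent Gamma variables gives $\mathrm E(\sum_ib_iX_i)^{-N}=\prod_ib_i^{-\alpha_i}$ for positive $b_i$. Minimizing under $\sum_ib_i\theta_i=1$ yields
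$$\Lambda(\theta)=\sum_i\alpha_i\log\frac{\alpha_i}{N\theta_i}. \tag{10}$$
In particular, the transform of $Z$ is
$$\lambda(x)=\alpha\log\frac\alpha x+(N-\alpha)\log\frac{N-\alpha}{N-x},\qquad0<x<N .$$
For $N=\infty$, a direct computation gives $\lambda(x)=\alpha\log(\alpha/x)+x-\alpha$. In both cases, $\lambda$ decreases from $\infty$ to $0$ on $(0,\alpha]$ and increases to $\infty$ on $[\alpha,N)$.

**Theorem 4.** *Let $P\in\mathcal P_{\alpha,N}$, and let $\theta$ be interior to its support. Let $x_-\le\alpha\le x_+$ be the solutions of $\lambda(x)=\Lambda(\theta)$. Then*
$$P[Z\ge x_+]\le HD(\theta,P)\le P[Z\le x_-].$$
*In particular, the mean of $P$ has depth at least $P[Z\ge\alpha]$.*

**Proof of Theorem 4.** Fix $u\ne0$, and let $Y=u\cdot(X-\theta)$. Represent $Y$ as $\psi(Z)$ by Theorem 3, and let $\psi(x_0)=0$. Then $P[Y\ge0]=P[Z\ge x_0]$, and $\psi(x)\le c(x-x_0)$ for some $c>0$. If $x_0>\alpha$, Jensen's inequality allows us to restrict the supremum defining $\lambda(x_0)$ to nonnegative multipliers. Hence
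$$\lambda(x_0)=\sup_{t\ge0}\{-\log\mathrm E\,e_N(t(Z-x_0))\}\le\sup_{t\ge0}\{-\log\mathrm E\,e_N(tY/c)\}\le\Lambda(\theta).$$
In all cases, therefore, $x_0\le x_+$, which proves the lower bound.

For the upper bound, represent $-Y$ as $\psi(Z)$ instead. Now $P[Y\ge0]=P[Z\le x_0]$, and
$$-\log\mathrm E\,e_N(Y)\le-\log\mathrm E\,e_N(-c(Z-x_0))\le\lambda(x_0).$$
When the left-hand side is positive, Jensen's inequality forces $x_0<\alpha$. If $\Lambda(\theta)>0$, we conclude by letting $u$ run through a maximizing sequence. If $\Lambda(\theta)=0$, considering opposite halfspaces gives $HD\le1-HD\le P[Z\le\alpha]$. $\square$

Neither bound involves the dimension. If $N\ge2\alpha$, the distribution of $Z$ itself belongs to $\mathcal P_{\alpha,N}$. It attains the lower bound at $\theta=x_+$, and the upper bound at $\theta=x_-$ whenever that bound is at most $1/2$.

For $\alpha=1$ and $N=n+1$, the bound at the mean is Grünbaum's. For $N=\infty$, the optimal bounds at the mean under log-concavity of order $2,3,4,\ldots$ are
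$$e^{-1},\qquad 3e^{-2},\qquad \tfrac{17}{2}e^{-3},\qquad\ldots,$$
and they tend to $1/2$. At order two, depth and the Cramér transform have been compared by Brazitikos and Chasapis (2024) and by Pafis (2026); see also Giannopoulos and Pafis (2026). Gaussian-type bounds for a fixed projection of a Dirichlet vector are given in Belomestny et al. (2023).

## 4. Numerical illustration

Let $P$ be Dirichlet$(\alpha_1,\ldots,\alpha_{n+1})$ with $n\ge2$, and suppose that its smallest parameter, $\alpha_1=\alpha$ say, is an integer. Then $P\in\mathcal P_{\alpha,N}$ with $N=\sum_i\alpha_i$, and (10) makes Theorem 4 explicit.

If $\theta$ lies on the segment from the mean to the first vertex, then $\Lambda(\theta)=\lambda(N\theta_1)$. The lower bound is then the probability of a halfspace through $\theta$, so that
$$HD(\theta,P)=P[X_1\ge\theta_1]$$
along the whole segment.

One of the cases simulated by Paindaveine and Van Bever (2017) is Dirichlet$(4,4,4)$. Its mean has depth exactly $83712/3^{11}\approx0.473$. At a general point, $x_\pm/12$ are the two solutions in $(0,1)$ of $q(1-q)^2=4\theta_1\theta_2\theta_3$. Table 1 compares the resulting bounds with Markov's.

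| $\theta$ | Lower bound | Upper bound | $e^{-\Lambda(\theta)}$ |
|---|---|---|---|
| $(1/3,1/3,1/3)$ | 0.473 | 0.527 | 1 |
| $(0.5,0.3,0.2)$ | 0.090 | 0.115 | 0.430 |
| $(0.6,0.3,0.1)$ | 0.008 | 0.011 | 0.056 |

*Table 1. The bounds of Theorem 4 for Dirichlet$(4,4,4)$, rounded to three decimals.*

The hierarchy is indexed by the degree of a polynomial. When the smallest Dirichlet parameter exceeds one but is not an integer, Theorem 4 therefore only applies with its integer part, and a version of Theorem 1 in fractional degree would be of interest. We have not determined the equality cases of Theorem 1. Nor do we know whether it holds for $\omega>\pi/2$, where Lemma 1 is no longer available.
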